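\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Zz}{\mathcal{Z}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\Dd}{\mathscr{D}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\loc}{\mathrm{loc}}

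\begin{document}

\title[A short proof of a maximum principle]{A short proof of the maximum principle with non-anticipating derivatives, under explicit integrability conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Sjursen's maximum principle for non-Markovian semi-martingales under partial information. The product rule yields an exact formula for the derivative of the performance functional, and both implications follow from it.

We assume explicitly three things that the original leaves unstated: the diagonal derivative of the adjoint process exists, the gradient of the Hamiltonian is integrable, and the projected adjoint process times the linearized state is uniformly integrable. An example shows that the last condition cannot simply be omitted. The extra hypothesis originally imposed for the converse is not needed.
\end{abstract}

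\maketitle

\section{Introduction}

The adjoint process in a stochastic maximum principle can be defined by a backward equation or by an explicit formula. Sjursen \cite{S} takes the second route for the functional
\begin{equation}\label{J}
J(u)=\E\Big[\int_0^T f_t(u_t,X_t)\,dt+g(X_T)\Big],
\end{equation}
whose state is driven by a martingale random field $\mu$:
\begin{equation}\label{X}
X_t=X_0+\int_0^t b_s(u_s,X_s)\,ds+\int_0^t\!\!\int_\Zz\phi_s(z,u_s,X_{s-})\,\mu(ds,dz).
\end{equation}
The state is adapted to a filtration $\GG$ that need not have the martingale representation property, and the controller sees only a subfiltration $\FF$. The Hamiltonian $\Ham$ is built from an explicit anticipating process $p$ and its non-anticipating derivative on the diagonal, $\kappa_t=\Dd_{t,z}p_t$. The main result \cite[Theorem 4.4]{S} characterizes the critical points of $J$ by $\E[\partial_u\Ham_t\,|\,\Ff_t]=0$.

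The proof in \cite{S} perturbs the control on a window $(t,t+h]$, splits the result into several terms, and differentiates each of them in $h$. For the converse it reverses this computation and approximates by step processes, under an additional hypothesis.

We replace all of this by one observation. The formula for $p$ displays a martingale, and comparing that martingale with the product rule identifies the drift of $\E[p_t|\Gg_t]$. One more use of the product rule gives
\begin{equation}\label{gradintro}
\frac{\partial}{\partial y}J(u+y\beta)\Big|_{y=0}=\E\int_0^T\partial_u\Ham_t\cdot\beta_t\,dt
\end{equation}
for every direction $\beta$. The converse is then immediate, and the direct implication needs a single choice of $\beta$. The whole argument is Lemma \ref{product} and the proof of Theorem \ref{main}. The noise, the filtrations and the control set are as general as in \cite{S}. The coefficients may have unbounded derivatives, the rewards need not be adapted, and the first variation process may vanish.

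\begin{remark}
Our theorem carries three conditions that are not printed in \cite{S}; see Assumption \ref{B}. Two of them say that $\kappa$ and the conditional expectation of $\partial_u\Ham$ exist. Since \cite{S} does not define the diagonal value $\Dd_{t,z}p_t$, we do so in Definition \ref{diag}. The third is a uniform integrability condition, used once, to pass to a limit under an expectation. The proof in \cite{S} makes a corresponding passage as $h\to0$. We show that the theorem is false if the diagonal is approached from the other side, and also if the third condition is just deleted. We do not claim that this condition is the weakest possible.
\end{remark}

The window technique of \cite{S} comes from the Malliavin calculus proof of Meyer-Brandis, {\O}ksendal and Zhou \cite{MOZ}. Our tools are older. Applying the product rule to the adjoint and the state, with an orthogonal martingale allowed in the adjoint, goes back to Bismut \cite{B}. For diffusions, Elliott and Kohlmann \cite{EK} derive the equation of the adjoint from its expression by stochastic flows. For L\'evy noise, the identification of a martingale integrand with a one-sided diagonal derivative is in \cite[Theorem 2.7]{AO}, where it is credited to {\O}ksendal and R{\o}se. Approaches that start by solving a backward equation are found in \cite{LZ} for general filtrations and in \cite{DG} for time-changed noise. Our contribution is to run the classical argument directly on the process $p$ of \cite{S}, without solving a backward equation.

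Section \ref{field} treats the diagonal derivative and the product rule. The control problem is set up in Section \ref{problem} and the theorem is proved in Section \ref{mp}. The remaining sections are not used in the proof: Section \ref{remarks} contains the counterexamples, and Section \ref{appl} verifies the three conditions in standard situations.

\section{The martingale random field}\label{field}

Let $(\Omega,\Gg,\Prob)$ be a complete probability space. Filtrations are right-continuous and contain the null sets. Stopping times take values in $[0,T]$, and localizing sequences satisfy $\Prob(\tau_k=T)\to1$. We write $dS\simeq dS'$ if $S-S'$ is a local $\GG$-martingale up to its initial value. For a measurable process $\xi$, we denote by $\bar\xi$ a progressively measurable version of $\E[\xi_t|\Gg_t]$, taken c\`adl\`ag when possible.

Let $\mu$ be a $\GG$-martingale random field on $[0,T]\times\Zz$ with conditionally orthogonal values \cite{DE} and conditional variance measure $\lambda_t(dz)\,dt$. Put
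\[
(\varphi,\psi)_t=\int_\Zz\varphi(t,z)\psi(t,z)\,\lambda_t(dz),\qquad
I_t(\psi)=\int_0^t\!\!\int_\Zz\psi(s,z)\,\mu(ds,dz).
\]
Let $\II$ be the Hilbert space of predictable fields with $\|\psi\|_\II^2=\E\int_0^T(\psi,\psi)_t\,dt<\infty$. For $\psi\in\II$, the process $I(\psi)$ is a c\`adl\`ag martingale with $\E[I_T(\psi)^2]=\|\psi\|_\II^2$, and $\int h\,dI(\psi)=I(h\psi)$ for bounded predictable $h$. The integral extends by stopping to the space $\II_\loc$ of fields that are locally in $\II$.

The non-anticipating derivative $\Dd:L_2(\Omega,\Gg,\Prob)\to\II$ of \cite{DE} is the Hilbert space adjoint of $I_T$:
\begin{equation}\label{dual}
\E[\xi\,I_T(\psi)]=\E\int_0^T(\Dd\xi,\psi)_t\,dt,\qquad\psi\in\II.
\end{equation}
We use nothing else about it. Note that \eqref{dual} gives, for every stopping time $\tau$,
\begin{equation}\label{stop}
\Dd\,\E[\xi|\Gg_\tau]=\ind_{[0,\tau]}\Dd\xi.
\end{equation}

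For a process $(\xi_s)$, each field $\Dd_{t,z}\xi_s$ is defined only for almost every $t$. Its value at $s=t$ therefore needs a definition.

\begin{definition}\label{diag}
The \emph{diagonal derivative} of $(\xi_t)$ exists if
\begin{equation}\label{dec}
\bar\xi=\bar\xi_0+A+m,\qquad A_0=m_0=0,
\end{equation}
with $A$ predictable of finite variation and $m$ a locally square integrable martingale. It is the field in $\II_\loc$ given by
\[
\Dd_{t,z}\xi_t:=\Dd_{t,z}m_{\tau_k}\quad\text{for }t\le\tau_k,
\]
where $(\tau_k)$ localizes $m$ in $L_2$. This is consistent by \eqref{stop}.
\end{definition}

\begin{remark}
The definition is the localized form of $\Dd_{t,z}\xi_{t+}$. To see this, suppose that $A$ is continuous, and that $m_T$, the total variation of $A$ and every $\xi_t$ belong to $L_2$. On an interval $(t_i,t_{i+1}]$ of a partition, \eqref{stop} gives $\Dd\xi_{t_{i+1}}=\Dd m_T+\Dd(A_{t_{i+1}}-A_{t_i})$. Since $\Dd$ is a contraction,
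\[
\Big\|\sum_i\ind_{(t_i,t_{i+1}]}\Dd\xi_{t_{i+1}}-\Dd m_T\Big\|_\II^2
\le\E\sum_i(A_{t_{i+1}}-A_{t_i})^2,
\]
and this tends to zero with the mesh.
\end{remark}

\begin{lemma}[Product rule]\label{product}
Let $\xi$ satisfy \eqref{dec}, with diagonal derivative $\zeta$. Let $Z$ be a semi-martingale with $dZ=a\,dt+dI(\psi)$, where $\psi\in\II_\loc$. Then
\[
d(\bar\xi Z)\simeq Z_-\,dA+\big(\bar\xi a+(\zeta,\psi)\big)\,dt.
\]
\end{lemma}

\begin{proof}
Integration by parts gives
\[
d(\bar\xi Z)\simeq Z_-\,dA+\bar\xi a\,dt+d[A,I(\psi)]+d[m,I(\psi)].
\]
The bracket of a predictable finite variation process with a local martingale is a local martingale \cite[I.4.49]{JS}, so the third term drops out. For the last term we may assume, by stopping, that $m$ is square integrable and $\psi\in\II$. By \eqref{dual}, for every stopping time $\tau$,
\[
\E[m_\tau I_\tau(\psi)]=\E[m_TI_T(\ind_{[0,\tau]}\psi)]=\E\int_0^\tau(\zeta,\psi)_t\,dt.
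\]
Hence $d[m,I(\psi)]\simeq d(mI(\psi))\simeq(\zeta,\psi)\,dt$.
\end{proof}

\section{Optimization problem}\label{problem}

The setting is that of \cite[Section 3]{S}. Controls take values in an open convex set $\UU\subseteq\RR^n$. The coefficients $b,\phi$ are $\GG$-predictable, and the rewards $f,g$ are random and measurable. All four are continuously differentiable in the control and state variables, and \eqref{X} has a unique strong solution.

Subscripts $x$ and $u$ denote partial derivatives evaluated at $(u_t,X_{t-})$, and $g'$ stands for $g'(X_T)$. The fields $\phi$, $\phi_x$ and the components of $\phi_u$ belong to $\II$, and
\[
M=\int_0^\cdot b_x\,dt+I(\phi_x)
\]
is a well-defined semi-martingale. The first variation process is given by
\begin{equation}\label{G}
G_s(t)=1+\int_t^sG_{r-}(t)\,dM_r,\qquad t\le s\le T.
\end{equation}
The Dol\'eans-Dade formula \cite[I.4.61]{JS} shows that
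\begin{equation}\label{flow}
G_r(t)=G_s(t)\,G_r(s),\qquad t\le s\le r.
\end{equation}
It also shows that $G_{s-}(t)\ne0$ unless $M$ has a jump of size $-1$ in $(t,s)$. Each path has only finitely many such jumps.

The adjoint processes are
\begin{align*}
K_t&=g'+\int_t^Tf_x(s)\,ds, & F_t&=K_t\,b_x(t)+(\Dd K,\phi_x)_t,\\
p_t&=K_t+\int_t^TF_sG_s(t)\,ds, & \kappa_t(z)&=\Dd_{t,z}p_t,
\end{align*}
where $\Dd K$ is the diagonal derivative of $K$.

\begin{assumption}[{\cite[Assumption 3.1]{S}}]\label{L2}
For every $t\in[0,T]$,
\[
\E\Big[(g')^2+\int_0^Tf_x(s)^2\,ds+\int_t^T\big(F_sG_s(t)\big)^2\,ds\Big]<\infty.
\]
\end{assumption}

The first two terms ensure that $\Dd K$ exists and lies in $\II$, because
\begin{equation}\label{Kbar}
\bar K_t=\E\Big[g'+\int_0^T\bar f_x\,ds\,\Big|\,\Gg_t\Big]-\int_0^t\bar f_x\,ds.
\end{equation}
By \eqref{stop} it equals $\Dd_{t,z}g'+\int_t^T\Dd_{t,z}f_x(s)\,ds$, which is the expression used in \cite{S}. We write $\bar F=\bar Kb_x+(\Dd K,\phi_x)$.

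The Hamiltonian is
\[
\Ham_t(v,x)=f_t(v,x)+p_t\,b_t(v,x)+\big(\kappa,\phi(\cdot,v,x)\big)_t.
\]
Its gradient in $v$ along the trajectory is $\Ham_u=f_u+p\,b_u+(\kappa,\phi_u)$.

\section{Maximum principle}\label{mp}

Fix a filtration $\FF\subseteq\GG$. An $\FF$-predictable, $\UU$-valued control $u$ is \emph{admissible} if Assumption \ref{L2} holds and $\E[\int_0^Tf_t(u_t,X_t)^2\,dt+g(X_T)^2]<\infty$. A \emph{direction} at $u$ is a bounded $\FF$-predictable process $\beta$ such that $u\pm\beta\in\UU$ holds $dt\times d\Prob$-a.e. We call $u$ a \emph{critical point} if $\partial_yJ(u+y\beta)|_{y=0}=0$ for every direction.

\begin{assumption}[{\cite[Assumption 4.2]{S}}]\label{A}
For each direction $\beta$ there is a $\delta>0$ with the following properties.
\begin{enumerate}
\item[A1)] The control $u+y\beta$ is admissible for $|y|\le\delta$. Denote its state by $X^y$.
\item[A2)] The families $\{\partial_yf_t(u_t+y\beta_t,X_t^y)\}_{|y|<\delta}$ and $\{\partial_yg(X_T^y)\}_{|y|<\delta}$ are uniformly integrable for $dt\times d\Prob$ and $\Prob$ respectively.
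\item[A3)] For each $t$, the derivative $Y_t=\partial_yX^y_t|_{y=0}$ exists and belongs to $L_2$, and
\begin{equation}\label{Y}
dY=(b_xY+b_u\cdot\beta)\,dt+dI(\phi_xY_-+\phi_u\cdot\beta),\qquad Y_0=0.
\end{equation}
\end{enumerate}
\end{assumption}

The next assumption collects the conditions that are not stated in \cite{S}.

\begin{assumption}\label{B}\leavevmode
\begin{enumerate}
\item[B1)] The diagonal derivative $\kappa$ of $p$ exists in the sense of Definition \ref{diag}.
\item[B2)] $\Ham_u$ is $dt\times d\Prob$-integrable.
\item[B3)] For each direction, the variables $\bar p_\tau Y_\tau$, with $\tau$ a $\GG$-stopping time, are uniformly integrable.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{main}
Let $u$ be an admissible control that satisfies Assumptions \ref{A} and \ref{B}. Then, for every direction $\beta$,
\begin{equation}\label{grad}
\frac{\partial}{\partial y}J(u+y\beta)\Big|_{y=0}=\E\int_0^T\Ham_u(t)\cdot\beta_t\,dt.
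\end{equation}
Moreover, $u$ is a critical point if and only if
\begin{equation}\label{cond}
\E[\Ham_u(t)\,|\,\Ff_t]=0\qquad dt\times d\Prob\text{-a.e.}
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the drift of $\bar p$.} By B1) we can write $\bar p=\bar p_0+A+m$ as in \eqref{dec}. We claim that
\begin{equation}\label{drift}
C:=A+\int_0^\cdot\big(\bar f_x+\bar p\,b_x+(\kappa,\phi_x)\big)\,ds=0.
\end{equation}
Fix $t$, write $G_s=G_s(t)$, and work on $[t,T]$. By \eqref{flow}, $G_s(p_s-K_s)=\int_s^TF_rG_r\,dr$. Assumption \ref{L2} allows us to condition on $\Gg_s$, which gives
\[
G_s(\bar p_s-\bar K_s)+\int_t^s\bar F_rG_r\,dr=\E\Big[\int_t^T\bar F_rG_r\,dr\,\Big|\,\Gg_s\Big].
\]
Thus $d(G(\bar p-\bar K))\simeq-G\bar F\,ds$. Lemma \ref{product}, applied to $K$ by means of \eqref{Kbar} and then to $p$, gives
\[
d(G\bar K)\simeq G(\bar F-\bar f_x)\,ds,\qquad d(G\bar p)\simeq G_-\,dC-G\bar f_x\,ds.
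\]
Together these three relations say that $G_-\,dC\simeq0$. A predictable local martingale of finite variation is constant \cite[I.3.16]{JS}. Hence, almost surely, $|dC|$ vanishes on $\{s>t:G_{s-}(t)\neq0\}$ for every rational $t$. These sets cover $(0,T]$, since $M$ has finitely many jumps of size $-1$. This proves \eqref{drift}.

\smallskip
\emph{Step 2: the derivative of $J$.} Let $\beta$ be a direction and put
\[
c:=f_xY+f_u\cdot\beta-\Ham_u\cdot\beta=f_xY-\big(p\,b_u+(\kappa,\phi_u)\big)\cdot\beta.
\]
This process is $dt\times d\Prob$-integrable by A2) and B2). Apply Lemma \ref{product} to $p$ and $Y$. By \eqref{Y} and \eqref{drift} the terms containing $b_x$ and $\phi_x$ cancel, leaving
\[
d(\bar pY)\simeq\Big(-\bar f_xY+\big(\bar p\,b_u+(\kappa,\phi_u)\big)\cdot\beta\Big)dt=-\bar c\,dt.
\]
So $\bar pY+\int_0^\cdot\bar c\,dt$ is a local martingale starting at zero, and by B3) it is a martingale. Since $\bar p_T=\E[g'|\Gg_T]$, taking its expectation at $T$ gives
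\[
\E\Big[g'Y_T+\int_0^T(f_xY+f_u\cdot\beta)\,dt\Big]=\E\int_0^T\Ham_u\cdot\beta\,dt.
\]
The left side is $\partial_yJ(u+y\beta)|_{y=0}$. Indeed, the difference quotients of the rewards are averages over $y$ of the families in A2). They are therefore uniformly integrable, and we may differentiate under the expectation. This proves \eqref{grad}.

\smallskip
\emph{Step 3: the equivalence.} Let $\eta$ be an $\FF$-predictable process with $\eta_t=\E[\Ham_u(t)|\Ff_t]$ for almost every $t$. The right side of \eqref{grad} equals $\E\int_0^T\eta\cdot\beta\,dt$, so \eqref{cond} implies that $u$ is critical. If $u$ is critical, take
\[
\beta_t=\frac{\rho_t\,\eta_t}{1+|\eta_t|},\qquad\rho_t=1\wedge\operatorname{dist}(u_t,\RR^n\setminus\UU)>0.
\]
This is a direction because $|\beta|<\rho$. Then $\E\int_0^T\rho|\eta|^2/(1+|\eta|)\,dt=0$, and so $\eta=0$ a.e.
\end{proof}

\begin{remark}
Identity \eqref{drift} is the classical adjoint equation for $(\bar p,\kappa)$, with an extra local martingale $m-I(\kappa)$ orthogonal to $\mu$. That martingale contributes no drift in Lemma \ref{product}, which is why no representation property is needed. Hypothesis A4) of \cite{S}, on the admissibility of step controls, was not used.
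\end{remark}

\section{A remark on the assumptions used}\label{remarks}

Conditions B1) and B2) give meaning to \eqref{cond}. Here we explain the choice of diagonal and the role of B3). In all three examples $\Zz$ is a point, $\GG$ is generated by $\mu$, $\FF$ is trivial and $\UU=\RR$. We take $T=1$, $X_0=0$, $f=0$ and $g(x)=x$, so that $K=1$ and $F=b_x$. The candidate control is $u=0$.

\begin{example}[The side of the diagonal matters]
Let $\mu$ be a Brownian motion $W$, and let $b=x$ and $\phi=x+u$. Then $J=0$ on bounded controls, so $u=0$ is critical. Here $\Ham_u=\kappa$ and
\[
p_t=1+\int_t^1G_s(t)\,ds,\qquad G_s(t)=e^{W_s-W_t+(s-t)/2}.
\]
The variable $p_t$ is independent of $\Gg_t$. Hence $\Dd_rp_t=0$ for $r<t$, and $\kappa=0$, in agreement with Theorem \ref{main}. For $r>t$, however, $\Dd_rp_t=G_r(t)(e^{1-r}-1)$. As $r\downarrow t$ this tends to $e^{1-t}-1$, and with that value of $\kappa$ the theorem would be false.

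It is the latter limit that appears in \cite[(4.15)]{S}, after $G_s(t+h)$ has been replaced by $G_s(t)$ in $\E[F_sG_s(t+h)Y_{t+h}]$. In this example, with $\beta=\ind_{(t,t+h]}$, the replacement changes the expectation from $0$ to $he^{s-t}+o(h)$. Our proof has no such step.
\end{example}

\begin{example}[B3) cannot be deleted]\label{exB3}
Let $\theta$ be a random time with $\Prob(\theta>t)=(1-t)^2$. Let $\mu$ be the compensated process of $\ind_{\{\theta\le t\}}$, whose intensity is $\lambda_t=2(1-t)^{-1}\ind_{\{t\le\theta\}}$. Take
\[
\phi=-x,\qquad b=\ind_{\{t\le\theta\}}\frac{u}{\cosh x}+\lambda_t(\tanh x-x).
\]
For a bounded deterministic control, $X_t=0$ when $t\ge\theta$, while for $t\le s<\theta$
\[
\sinh X_s=\frac1{(1-s)^2}\int_0^s(1-r)^2u_r\,dr,\qquad
G_s(t)=\frac{(1-t)^2\cosh X_t}{(1-s)^2\cosh X_s}.
\]
As $X$ grows at most logarithmically, both $\phi$ and $\phi_x$ are in $\II$.

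If $\int_0^1(1-r)^2u_r\,dr\ne0$, then $G$ is bounded and $F_s=O((1-s)^{-1})$. If this integral is zero, then $X_s$ and $F_s$ are $O(1-s)$ and $G_s(t)=O((1-s)^{-2})$. In both cases $|F_sG_s(t)|$ is at most a constant times $(1-s)^{-1}\ind_{\{s\le\theta\}}$, so the control is admissible. This gives A1). The families in A2) vanish, and each $Y_t$ is bounded and solves \eqref{Y}.

At $u=0$ we have $F=0$, $p=1$, $\kappa=0$ and $\Ham_u=\ind_{\{t\le\theta\}}$, so B1) and B2) hold. Since $X_1=0$ for every bounded control, $u=0$ is critical. Yet $\E[\Ham_u(t)]=(1-t)^2$, so \eqref{cond} fails.
\end{example}

In Example \ref{exB3} the integrands against $\mu$ in \eqref{G} and \eqref{Y} lie in $\II_\loc$ but not in $\II$. One might read \cite{S} as requiring them to lie in $\II$. We do not decide whether that requirement, combined with Assumption \ref{A} for all directions simultaneously, could replace B3). It does not suffice for an argument that treats step directions on their own, as the one in \cite{S} does.

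\begin{example}
Let $\mu=W$, and let $N$ be $\int_0^\cdot(1-s)^{-2}\,dW_s$ stopped at the time $\theta<1$ when it first reaches $1$. Brownian hitting times have a finite moment of order $1/3$, so $\E[(1-\theta)^{-1}]<\infty$. Let $\gamma_t=(1-t)^2$ on $[0,\theta]$, continued linearly to $\gamma_1=1$. Then $\E\int_0^1\dot\gamma^2\,dt<\infty$.

Take $b=x\dot\gamma/\gamma$ and $\phi=u\ind_{\{t\le\theta\}}$, so that $X_t=\gamma_t\int_0^tu\,dN$. For bounded controls all the integrands in \eqref{X}, \eqref{G} and \eqref{Y} lie in $\II$. Assumption \ref{L2} holds because $F_sG_s(t)=\dot\gamma_s/\gamma_t$ and $\gamma_t\ge(1-t)^2$. Since each $N_t$ is in $L_2$, A1)--A3) hold for every step direction. The process $p=1/\gamma$ is adapted, continuous and of finite variation, so $\kappa=0$ and $\Ham_u=0$. But $J(y\beta)=y$ for $\beta=1$, so \eqref{grad} fails in this direction.
\end{example}

\section{Application to uniform bounds and default risk}\label{appl}

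Conditions B1) and B3) hold automatically when the $L_2$-bounds of Assumptions \ref{L2} and \ref{A} are uniform in time, in the following sense.

\begin{proposition}\label{suff}
Let $u$ be admissible and satisfy Assumption \ref{A}. For a stopping time $\tau$ put
\[
R_\tau=\E\Big[\int_\tau^T|F_sG_s(\tau)|\,ds\,\Big|\,\Gg_\tau\Big].
\]
If $\sup_\tau\E[R_\tau^2]<\infty$, then B1) holds and $\sup_\tau\E[\bar p_\tau^2]<\infty$. If in addition $\sup_t|Y_t|\in L_2$ for every direction, then B3) holds.
\end{proposition}

\begin{proof}
Let $\sigma_0=0$ and $\sigma_{k+1}=\inf\{t>\sigma_k:\Delta M_t=-1\}\wedge T$. This is a localizing sequence. Put $Q_T=0$ and, for $\sigma_k\le t<\sigma_{k+1}$,
\[
Q_t=\frac1{G_t(\sigma_k)}\Big(\E\Big[\int_{\sigma_k}^T\bar F_sG_s(\sigma_k)\,ds\,\Big|\,\Gg_t\Big]-\int_{\sigma_k}^t\bar F_sG_s(\sigma_k)\,ds\Big).
\]
On this interval $G(\sigma_k)$ is unchanged if the jumps of size $-1$ are removed from $M$, and the resulting exponential has a semi-martingale reciprocal. Thus $Q$ is locally a finite sum of products of semi-martingales, and so is itself a semi-martingale.

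Optional stopping and \eqref{flow} give $Q_\tau=\E[p_\tau-K_\tau|\Gg_\tau]$. Hence $\bar p=\bar K+Q$ and $|Q_\tau|\le R_\tau$. By \eqref{Kbar} and Doob's inequality $\sup_t|\bar K_t|\in L_2$, so $\sup_\tau\E[\bar p_\tau^2]<\infty$.

Stopping when $|\bar p|$ first exceeds $k$ shows that the running supremum of $|\bar p|$ is locally in $L_2$. Therefore $\bar p$ is a special semi-martingale \cite[I.4.23]{JS}. Its predictable part is locally bounded, so its martingale part is locally square integrable. This is B1). Finally, for every event $B$,
\[
\E[|\bar p_\tau Y_\tau|\ind_B]\le\|\bar p_\tau\|_2\,\big\|\ind_B\sup\nolimits_t|Y_t|\big\|_2,
\]
which gives B3).
\end{proof}

\begin{corollary}\label{lip}
Let $u$ be admissible and satisfy Assumption \ref{A}. Suppose that $b_x$ and $(\phi_x,\phi_x)$ are bounded, $b_u\in L_2(dt\times d\Prob)$ and $f_u\in L_1(dt\times d\Prob)$. Then Assumption \ref{B} holds, and $u$ is a critical point if and only if \eqref{cond} holds.
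\end{corollary}

\begin{proof}
Let $L$ denote a constant that may change from line to line. We have $F\in L_2(dt\times d\Prob)$. Gronwall's and Doob's inequalities give $\sup_t|Y_t|\in L_2$ and $\E[G_s(\tau)^2|\Gg_\tau]\le L$ on $\{\tau\le s\}$. By the Cauchy--Schwarz inequality, $R_\tau^2\le L\,\E[\int_0^TF^2ds\,|\,\Gg_\tau]$. So Proposition \ref{suff} gives B1) and B3).

The variables $\E[|p_t|\,|\,\Gg_t]\le\E[|K_t|\,|\,\Gg_t]+R_t$ are bounded in $L_2$, so $p\,b_u$ is integrable. For B2) it remains to show that $\kappa\in\II$. Identity \eqref{drift} is available, since its proof used neither B2) nor B3). It\^o's formula for $\bar p^2$ then gives, along a localizing sequence,
\[
\E\int_0^{\tau_k}(\kappa,\kappa)\,dt\le\E[m_{\tau_k}^2]
\le\E[\bar p_{\tau_k}^2]+2\,\E\int_0^{\tau_k}|\bar p|\,|dA|
\le L+\frac12\,\E\int_0^{\tau_k}(\kappa,\kappa)\,dt.
\]
Letting $k\to\infty$ shows that $\kappa\in\II$.
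\end{proof}

In the default risk model of \cite[Section 6]{S} one has $f=0$ and $b_x=\phi_x=0$. Corollary \ref{lip} therefore covers that model whenever the rates of return lie in $L_2(dt\times d\Prob)$.

\end{document}
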